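# One count proves the validity of conformalized early stopping

Claude

*Autonomous unpublished manuscript*

## Abstract

Conformalized early stopping, due to Liang, Zhou and Sesia, uses one hold-out sample both to choose a training epoch and to calibrate predictions. Its finite-sample validity was established in four theorems, covering outlier detection, classification, regression and quantile regression. This note proves all four together by letting each hold-out point take a turn as the test point and counting the errors. The count is classical. The simplification comes from applying it directly to the algorithm, which avoids rank distributions, quantile lemmas and conditional exchangeability within a class. We also show that the quantile regression guarantee needs a convention for tied losses.

## 1 Introduction

A neural network is often stopped at the epoch where its hold-out loss is smallest. Conformal calibration needs hold-out data too, but reusing the same points is not automatically valid, because they have influenced the choice of model and the test point has not. Liang, Zhou and Sesia [1] resolve this by including the test point, with a placeholder label, in the stopping criterion. They call the method *conformalized early stopping* (CES).

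Their main result, stated as Theorems 1–4 of [1], is that CES errs with probability at most $\alpha$ on exchangeable data. We give one short proof of all four theorems. It invokes no outside result and allows arbitrary ties among the scores.

The gain is modest, because the known proofs are already short. For Theorem 1 taken alone, our argument is essentially the classical one for conformal p-values, and we do not improve on it. What we remove is the further work previously used to reach Theorems 2–4.

Section 2 states the theorems and compares the proofs, and Section 3 notes a strengthening. Appendix A1 treats tied losses. Appendix A2 contains all proofs, starting with the main one.

### Related Work

Conformal prediction is developed in [2, 3], and its label-conditional form in [4]. Including the test point in model selection was proposed for outlier detection in [5], which inspired [1]. Liang, Zhu and Barber [6] observe that CES uses the full conformal framework, and they validate their own selection methods by reduction to it. Textbook proofs for full conformal prediction appear in [7]. A derivation from permutation tests appears in [8], which stresses that exchangeability is needed for the data rather than the scores.

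The closest argument to ours is the "strange points" proof of full conformal validity by Barber, Candès, Ramdas and Tibshirani [9, Section 6.1], which reformulates that of [2]. We borrow its pattern of counting and then averaging, as well as the swapped samples used in [9]. The deterministic inequality behind our count is standard, and Harrison [10] gives a weighted version. Obtaining group-conditional coverage by averaging a deterministic relation is a device used by Gibbs, Cherian and Candès [11] for groups defined by features.

## 2 Methods

### 2.1 Setting and Notation

Let $Z_1,\dots,Z_{n+1}$ be exchangeable, with $Z_{n+1}$ the test point, and fix $\alpha\in(0,1)$. In supervised problems, $Z_i=(X_i,Y_i)$. The indices $1,\dots,n$ are split into $\mathcal D_{\text{train}}$ and $\mathcal D_{\text{es-cal}}$. Write
$$H=\mathcal D_{\text{es-cal}}\cup\{n+1\},\qquad N=|H|.$$

Training on $\mathcal D_{\text{train}}$ produces stored models $M_1,\dots,M_T$. Given a loss $\ell$ and a placeholder $z$ for the test point, CES selects
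$$\hat M(z)=\operatorname*{arg\,min}_{M_t}\Big\{\sum_{j\in\mathcal D_{\text{es-cal}}}\ell(M_t;Z_j)+\ell(M_t;z)\Big\}.\tag{1}$$
At the true value $z=Z_{n+1}$, the objective is
$$\sum_{j\in H}\ell(M_t;Z_j).\tag{2}$$
If there are several minimizers, a fixed rule chooses among them, such as taking the earliest epoch. The proofs in [1] use such a convention implicitly; see Appendix A1.

A model $M$ gives each point $z$ a real score $s(M;z)$. All maps are assumed measurable. The split and the training seed are independent of the data, so we treat them as fixed. If the scores use i.i.d. auxiliary noise, we include that noise in the features of each $Z_i$, which preserves exchangeability.

### 2.2 The Steps of the Existing Proofs

The proofs all start from the symmetry of (2). The one in [1] then takes three further steps.

1. It proves that the scores are exchangeable and deduces that the test rank is uniform, treating tied scores separately.
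2. For classification, it applies this result within a class. That requires exchangeability conditional on the labels. Since (2) sums over all classes, the observations in the other classes must also be held fixed.
3. For regression, it cites a lemma on empirical quantiles of exchangeable variables from [12].

Reducing CES to the strange-points proof shortens the first step. The second step remains. The third becomes a lemma comparing the calibration quantile with the quantile that includes the test score, because strange points are defined through the latter. A similar translation is needed for p-values [7, Proposition 3.9].

### 2.3 Preview of the Argument

Run CES $N$ times, once with each point of $H$ as the test point. By (2), all runs use the same model at the true label. Among the runs that err, take the one whose test point is least extreme. Every other erring point is at least as extreme, and yet this run saw at most $\alpha N$ points that extreme, counting its own. So at most $\alpha N$ runs err. Since all runs are equally likely to err, each does so with probability at most $\alpha$.

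The count holds for every realization of the data, so it can be made within a class without any conditioning. It also concerns the algorithm's own errors, so no second description of the prediction set is needed.

### 2.4 CES for Outlier Detection

For $J\subseteq\mathcal D_{\text{es-cal}}$, define
$$\hat u(z;J)=\frac{1+\big|\{j\in J: s(\hat M(z);Z_j)\le s(\hat M(z);z)\}\big|}{1+|J|}.\tag{3}$$
The CES p-value is $\hat u_0=\hat u(Z_{n+1};\mathcal D_{\text{es-cal}})$. The four theorems below are numbered as in [1].

**Theorem 1.** *For exchangeable data, $\mathbb P[\hat u_0\le\alpha]\le\alpha$.*

### 2.5 CES for Classification

With labels in $[K]=\{1,\dots,K\}$, the output is
$$\hat C_\alpha=\{y\in[K]:\hat u((X_{n+1},y);J_y)\ge\alpha\}.$$
The label-conditional version takes $J_y=\{j\in\mathcal D_{\text{es-cal}}:Y_j=y\}$. The marginal version, from the appendix of [1], takes $J_y=\mathcal D_{\text{es-cal}}$.

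**Theorem 2.** *For exchangeable data, the label-conditional version satisfies*
$$\mathbb P[Y_{n+1}\in\hat C_\alpha\mid Y_{n+1}=y]\ge1-\alpha$$
*for every label $y$ of positive probability. The marginal version satisfies $\mathbb P[Y_{n+1}\in\hat C_\alpha]\ge1-\alpha$.*

### 2.6 CES for Regression

Here a model $M$ predicts $\hat\mu_M(x)$, the loss is the squared error, and $s(M;x,y)=|y-\hat\mu_M(x)|$. Put $k=\lceil(1-\alpha)N\rceil$. Let $\hat Q(M)$ be the $k$-th smallest score of $M$ on $\mathcal D_{\text{es-cal}}$, with $\hat Q(M)=+\infty$ if $k=N$.

CES partitions $\mathbb R$ into finitely many intervals $\mathcal B_l$, on each of which $y\mapsto\hat M(X_{n+1},y)$ equals a single model $m_l$. It outputs the convex hull
$$\hat C_\alpha=\operatorname{Convex}\Big(\bigcup_l\big\{y\in\mathcal B_l: s(m_l;X_{n+1},y)\le\hat Q(m_l)\big\}\Big).\tag{4}$$

**Theorem 3.** *For exchangeable data, the regression interval satisfies $\mathbb P[Y_{n+1}\in\hat C_\alpha]\ge1-\alpha$.*

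### 2.7 CES for Quantile Regression

Now (1) is applied at two levels, $\beta_{\text{low}}$ and $\beta_{\text{high}}$, with the pinball loss
$$\rho_\beta(y,q)=\max\{\beta(y-q),\,(1-\beta)(q-y)\}.$$
The selected "model" is the resulting pair $M=(\hat q_{\text{low}},\hat q_{\text{high}})$. The output is again (4), with the score of [12]:
$$s(M;x,y)=\max\{\hat q_{\text{low}}(x)-y,\;y-\hat q_{\text{high}}(x)\}.$$

**Theorem 4.** *For exchangeable data, the quantile regression interval satisfies $\mathbb P[Y_{n+1}\in\hat C_\alpha]\ge1-\alpha$.*

## 3 Discussion

The proof uses only one property of early stopping: exchanging the test point with a hold-out point does not change the model selected at the true label. It therefore applies to any selection rule with that property.

The key inequality, (6) below, holds pointwise. Before taking expectations, one may multiply it by the indicator of any event unchanged by these exchanges. Hence all four guarantees also hold conditionally on the training data and on the epoch selected at the true label.

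## A1 Tied Losses at the Knots

The proof of Theorems 1–4 does not depend on this appendix.

In [1], the intervals $\mathcal B_l$ are written as open on the left and closed on the right. Their endpoints are called knots. If (2) almost surely has a unique minimizer, the treatment of knots is immaterial and our proof applies unchanged.

Otherwise, a literal reading gives each knot to the model on its left. Call this the *left rule*. It is not a fixed choice among the minimizers, because which model lies on the left depends on $X_{n+1}$. The general need to choose symmetrically among optima is noted in [11]. Here the left rule can destroy coverage, so Theorem 4 must be read with a convention like that of Section 2.1.

**Proposition A1.** *Let $\beta_{\text{high}}\in(1/2,1)$ and $k<N$. There are exchangeable data and stored quantile models, with no tied scores, for which the left rule has coverage zero.*

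For squared error, the convex hull in (4) protects against this failure.

**Proposition A2.** *Suppose that each stored regression model almost surely has distinct absolute residuals on $H$. Then Theorem 3 holds whichever minimizer is used at each knot, and in particular under the left rule.*

## A2 Mathematical Proofs

**Proof of Theorems 1–4.** Say that CES *errs* if $\hat u_0\le\alpha$ in Theorem 1, or if its output misses the test label in Theorems 2–4. For $i\in H$, let *run $i$* be CES applied to the sample with $Z_i$ and $Z_{n+1}$ exchanged. Put $G=\{i\in H:Y_i=y\}$ for the label-conditional claim, and $G=H$ otherwise. Let
$$W=\{i\in G:\text{run } i\text{ errs}\}.$$

All runs train on the same data and, at the true value of their test point, minimize the same sum (2). They therefore select the same model $M$. Put $S_j=s(M;Z_j)$ in Theorems 1–2 and $S_j=-s(M;Z_j)$ in Theorems 3–4. Then
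$$\big|\{j\in G:S_j\le S_i\}\big|\le\alpha|G|\qquad\text{for every }i\in W.\tag{5}$$
Indeed, in Theorems 1–2 the left side divided by $|G|$ is the p-value (3) that run $i$ gives to $Z_i$. In Theorems 3–4, the interval $\mathcal B_l$ containing $Y_i$ uses $M$. By (4), an error then forces $s(M;Z_i)$ to exceed at least $k$ other scores, so the left side is at most $N-k\le\alpha N$.

If $W$ is nonempty, choose $i\in W$ with the largest $S_i$. The set in (5) then contains $W$. Thus in every case
$$|W|\le\alpha|G|.\tag{6}$$

Each exchanged sample has the same law as the original one, so neither $\mathbb P[i\in W]$ nor $\mathbb P[i\in G]$ depends on $i\in H$. Taking expectations in (6) and dividing by $N$ gives
$$\mathbb P[\text{CES errs and }n+1\in G]\le\alpha\,\mathbb P[n+1\in G].$$
The event $\{n+1\in G\}$ is $\{Y_{n+1}=y\}$ for the label-conditional claim and is certain otherwise. This proves all four theorems. $\square$

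**Proof of Proposition A1.** Write $\beta=\beta_{\text{high}}$. Let $X_1,\dots,X_{n+1}$ be a uniformly random ordering of $1,\dots,n+1$, and let every $Y_i=0$. Choose distinct $c_1,\dots,c_{n+1}\in(1/2,\beta)$, and store the $T=n+1$ models
$$\hat q_{\text{low},t}(x)=-c_x,\qquad \hat q_{\text{high},t}(x)=\beta-\mathbf 1[x=t].$$
The lower models coincide, so only the upper selection matters. Model $t$ gives $Z_j$ the score $-c_{X_j}$ if $X_j\ne t$, and $1-\beta$ otherwise. These scores are distinct.

Since $\rho_\beta(0,\beta)=\rho_\beta(0,\beta-1)$, all upper models have the same loss on $\mathcal D_{\text{es-cal}}$. The difference $\rho_\beta(y,\beta-1)-\rho_\beta(y,\beta)$ equals $y$ on $[\beta-1,\beta]$ and is constant on either side, so it has the sign of $y$. Hence $0$ is a knot, and the left rule uses $t=X_{n+1}$ throughout $(-\infty,0]$.

For this model every calibration score is below $-1/2$, so $\hat Q<-1/2$. A value $y\le 0$ belongs to the union in (4) only if
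$$-\tfrac12<-c_{X_{n+1}}-\hat Q\le y\le\beta-1+\hat Q<-\tfrac12,$$
which is impossible. Thus $\hat C_\alpha\subseteq(0,\infty)$, while $Y_{n+1}=0$. $\square$

**Proof of Proposition A2.** Write $Y=Y_{n+1}$, $\mu_t=\hat\mu_{M_t}(X_{n+1})$ and $r_t=|Y-\mu_t|$. Let $q_t$ be the $k$-th smallest absolute residual of $M_t$ on $H$. Among the minimizers of (2), let $a$ be the first index with the smallest $q_t$.

Exchanging $Z_{n+1}$ with a hold-out point changes neither $a$ nor $q_a$, and at most $\alpha N$ residuals of $M_a$ on $H$ exceed $q_a$. Averaging as in the main proof gives $\mathbb P[r_a\le q_a]\ge1-\alpha$. On this event, we show that the union in (4) contains a point above $Y$. The mirror argument gives a point below $Y$, so the convex hull contains $Y$.

Let $f_t(y)$ be the objective in (1) at $z=(X_{n+1},y)$, and let $F=\min_t f_t$. Let $M_b$ be the model used immediately to the right of $Y$. The function $f_b-f_a$ is affine with slope $2(\mu_a-\mu_b)$. It is nonnegative at $Y$ and nonpositive just to the right. Hence $b$ also minimizes (2), and $\mu_b\ge\mu_a$.

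If $\mu_b\le Y$, then $r_b\le r_a\le q_a\le q_b$. As the residuals are distinct, at most $k-1$ calibration residuals of $M_b$ are at most $r_b$. Thus $r_b<\hat Q(M_b)$, and points slightly above $Y$ belong to the union.

If $\mu_b>Y$, then $F$ strictly decreases just to the right of $Y$. Being continuous and tending to infinity, it attains its minimum over $[Y,\infty)$ at some $y^*>Y$. The model $M_c$ used at $y^*$ satisfies $f_c\ge F$, with equality at $y^*$. So $y^*$ is a local minimum of the parabola $f_c$, which means $y^*=\mu_c$. Its residual is zero, so it belongs to the union. $\square$
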